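\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf An Exact Security Index for Moving Target Defenses against Additive Sensor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear system whose matrices are drawn in an IID fashion from a public finite set. An adversary adds false data to $q$ sensors and learns each draw after a given delay. The known design rules for this moving target defense are sufficient to expose an adversary who never learns the draws, but they do not bound the estimation error. We replace them with necessary and sufficient conditions. Under nondegenerate Gaussian noise, some estimator keeps some moment of its error bounded over all times and attacks if and only if $2q$ is smaller than an explicit index. The index counts the sensors that observe an unstable state, and counts twice those whose response the adversary cannot predict. We also characterize the designs that almost surely identify persistent attacks in noiseless systems, and those for which the residue bias of a stable observer controls its estimation bias. For positive delay and designs that satisfy a separation condition, we determine which moments of the error can be bounded, apart from at most one critical order. The second moment need not be among them.
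\end{abstract}

\section{Introduction}
A cyber-physical system acts on what its sensors report, so an adversary who falsifies the reports can damage the plant. To keep operating, the defender must decide which sensors to believe and must estimate the state from them.

For time invariant plants the cost of doing so is well understood. Pasqualetti et al. \cite{pdb} characterize identifiable attacks. Fawzi et al. \cite{ftd} and Shoukry and Tabuada \cite{st} show that $q$ attacked sensors can be corrected exactly when observability survives the loss of any $2q$ sensors, and Lee et al. \cite{lse} express this through a security index. With noise, Mishra et al. \cite{mishra} use a bank of Kalman filters, while Nakahira and Mo \cite{nm} show that a bounded error is achievable exactly when detectability survives the loss of any $2q$ sensors.

Weerakkody and Sinopoli \cite{ws} proposed to remove the factor of two by switching the system matrices in secret. Under five design recommendations, they show that persistent attacks are identified and that an unbounded estimation bias forces an unbounded residue bias. Griffioen et al. \cite{gws} restate these results and develop two further architectures. Other switching defenses appear in \cite{gcs,kv,tian}, and secret sensor coding in \cite{miao}.

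To our knowledge, three questions about the scheme of \cite{ws} have remained open. First, its recommendations are only sufficient, and they require every eigenvalue of the plant to move. Second, it does not bound the error that an adversary can cause before being identified. Third, its adversary learns nothing while the system runs. The last two are posed as future work in \cite{ws}. We address all three for IID switching and an additive attack that may use all information older than a fixed delay.
\begin{itemize}
\item We give exact conditions for identification in noiseless systems (Theorem \ref{th:id}) and for residue based detection by stable observers (Theorem \ref{th:res}). For IID switching these strengthen Corollary 13 and Theorem 15 of \ cite{ws}.
\item Our main result gives the exact number of attacked sensors under which some moment of the estimation error can be kept bounded (Theorem \ref{th:main}). It holds under nondegenerate Gaussian noise for every finite set of modes and every delay.
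\item For separated designs, which include those used for estimation in \cite{ws}, and positive delay, we find the critical order of the moments (Theorem \ref{th:mom}). A design can meet every recommendation of \cite{ws} and still admit no estimator with bounded mean squared error.
\end{itemize}

Two ideas have precedents in other settings. Dey et al. \cite{djl} show that authentication turns the errors of a delayed additive jammer into erasures, and our index has the same interpretation. Moment thresholds caused by rare periods of exponential growth are familiar from random difference equations \cite{kesten} and from filtering with packet loss \cite{sinopoli}.

Section \ref{sec:setup} gives the model. Section \ref{sec:mt} describes what the switching hides from the adversary. Sections \ref{sec:id}, \ref{sec:res} and \ref{sec:est} treat identification, detection and estimation. Section \ref{sec:ex} contains examples and Section \ref{sec:con} concludes.

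\textit{Notation:} $x_{i:j}$ is the stacked sequence $x_i,\dots,x_j$, which is empty if $j<i$. A superscript $G$ selects the rows of the sensors in $G$. Norms are Euclidean or induced, and $A|W$ is the restriction of $A$ to $W$. The letter $c$ denotes constants that may change between uses but depend on neither time nor the attack. We often use the fact that a seminorm on $\R^n$ is equivalent to the distance from its kernel.

\section{Problem Setup and Earlier Results}\label{sec:setup}
The modes $\sigma_k\in\{1,\dots,l\}$, $l\ge2$, are IID with probabilities $p_i>0$, and $p=\min_ip_i$. With $A_k=A(\sigma_k)$ and $C_k=C(\sigma_k)$, the system is
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+w_k,\quad y_k=C_kx_k+d_k+v_k .
\end{equation}
Here $x_k\in\R^n$, and $y_k$ consists of $m$ possibly vector valued sensors indexed by $S=\{1,\dots,m\}$. The stacked noise $(w_k,v_k)$ equals $M(\sigma_k)\eta_k$, where each $M(i)$ has full row rank and the $\eta_k$ are IID standard Gaussian vectors. The state $x_0$ is Gaussian with positive definite covariance.

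The modes, $x_0$, $\{\eta_k\}$ and the adversary's private randomness are independent. We write $\omega$ for the last three together, and $\F_t$ for the $\sigma$-field generated by $(\omega,\sigma_{0:t-1})$. An estimator is a sequence of measurable functions $\hat x_k$ of $(y_{0:k},\sigma_{0:k})$, with error $e_k=\hat x_k-x_k$.

\begin{definition}
Fix a delay $D\in\{0,1,\dots,\infty\}$. An \emph{attack} on a fixed set $K\subseteq S$ is a sequence $\{d_k\}$ that vanishes outside $K$, where $d_k$ is a measurable function of $(\omega,\sigma_{0:k-D})$.
\end{definition}

This adversary knows all the noise, and hence every state and output up to time $k-D$. If $D=0$ it can overwrite its sensors at will. If $D\ge1$ it cannot read the current output. The adversary of \cite{ws} has $D=\infty$ and does not know the noise. None of the attacks that we construct uses the noise, so our necessary conditions do not rely on this extra knowledge.

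\begin{remark}\label{rem:lift}
The model includes dwell times. Suppose that a plant $(\bar A(i),\bar C(i))$ with positive definite noise covariances holds each mode for $N$ steps. Treating a period as one step gives \eqref{eq:sys}, where $A(i)=\bar A(i)^N$ and $C^s(i)$ is the $N$-step observability matrix of sensor $s$. The delay is then counted in periods. Propagating $\hat x_k$ through the next period gives causal estimates of the plant with error at most $c(\|e_k\|+\|\eta_k\|+\|\eta_{k+1}\|)$. Thus the same moments can be bounded in both descriptions.
\end{remark}

\subsection{Earlier results on the moving target}
The recommendations of \cite{ws} are that the $\bar A(i)$ have pairwise disjoint spectra, that $N\ge2n$, that the switching be unpredictable, and that each mode be observable and invertible. The first two imply
\begin{equation}\label{eq:sep1}
\im C^s(i)\cap\im C^s(j)=\{0\}\quad(s\in S,\ i\ne j);
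\end{equation}
see \cite[Thm.~12]{ws}. Indeed, outputs of two systems of order $n$ that agree for $2n$ steps agree forever, and a sequence annihilated by two coprime polynomials is zero. For estimation, \cite{ws} also assumes that the unobservable subspace of each sensor is the same in every mode. This implies
\begin{equation}\label{eq:sep2}
\ker C^s(i)=\ker C^s(1)\supseteq A(i)\ker C^s(1)
\end{equation}
for all $s$ and $i$. We call a design \emph{separated} if \eqref{eq:sep1} and \eqref{eq:sep2} hold. We assume these conditions only where we say so.

\section{What the Moving Target Hides}\label{sec:mt}
Let $\Phi(k,j)=A_{k-1}\cdots A_j$ and $\Phi(j,j)=I$. For a word $u$ of modes, let $p_u$ be its probability, $A_u$ its transition matrix, and $O^G_u$ the map from the initial state to the $|u|$ noiseless outputs of $G$. A subspace is \emph{invariant} if every $A(i)$ maps it into itself.

\begin{definition}
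The \emph{unobservable subspace} $U_s$ consists of the $z$ with $C^s_k\Phi(k,0)z=0$ for all $k$ and all modes. The \emph{predictable subspace} $V_s$ consists of the $z$ for which $C^s_k\Phi(k,0)z$ is a function of $\sigma_{0:k-D}$ alone, for all $k$. Put $U_G=\bigcap_{s\in G}U_s$ and $V_G=\bigcap_{s\in G}V_s$, with $U_\emptyset=V_\emptyset=\R^n$.
\end{definition}

Thus the adversary can imitate on sensor $s$ the response to any state in $V_s$. Let $D'=\min(D,2n)$.

\begin{lemma}\label{lem:str}
The subspaces $U_G\subseteq V_G$ are invariant, and the following hold.
\begin{enumerate}
\item If $z\notin U_G$, then $O^G_uz\ne0$ for some $u$ of length $n$.
\item For $D\ge1$, $z\in V_G$ if and only if $(O^G_h-O^G_{h'})A_uz=0$ whenever $|u|\le n$ and $|h|=|h'|=D'$.
\item For $D\ge2n$, $(A(i)-A(1))V_G\subseteq U_G$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The spaces $N_t=\bigcap_{|u|=t}\ker O^G_u$ decrease, and $N_{t+1}=\bigcap_i(\ker C^G(i)\cap A(i)^{-1}N_t)$. They are therefore equal to the invariant space $U_G$ from $t=n$ on, which proves 1).

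Let $P_t$ be the set of $z$ for which $O^G_hz$ is the same for all $h$ of length $t$. Then $z\in P_t$ if and only if $(z,z)$ lies in the space $N_t$ of the system with matrices $\mathrm{diag}(A(i),A(1))$ and $[\,C^G(i)\ \ {-C^G(1)}\,]$. This augmentation is standard in mode distinguishability \cite{fiore}. Hence $P_t=P_{2n}$ for $t\ge2n$, and $V_G=P_{2n}$ if $D=\infty$. For $z\in P_{2n}$, the vector $O^G_hA(i)z$ is the tail of $O^G_{ih}z$, so it depends on $(i,h)$ only through $|h|$. Thus $P_{2n}$ is invariant and $(A(i)-A(1))P_{2n}\subseteq U_G$.

For $1\le D<\infty$, the definition of $V_G$ says that $A_uz\in P_D$ for every word $u$. So $V_G$ is invariant, and it equals $P_{2n}$ if $D\ge2n$. A decreasing chain as above shows that the words with $|u|\le n$ suffice. Finally, $V_G=\R^n$ if $D=0$.
\end{proof}

In particular, all delays $D\ge2n$ give the same subspaces. We next show that a state outside $V_G$ cannot be imitated reliably, even approximately.

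\begin{lemma}\label{lem:one}
Fix $G$, an attack, a time $t$ and an $\F_t$-measurable vector $z$. There is an event $E\in\F_{t+3n}$ with $\Pr(E|\F_t)\ge p^{3n}$ on which
\[
\dist(z,V_G)\le c\max_{t\le j<t+3n}\|C^G_j\Phi(j,t)z-d^G_j\| .
\]
\end{lemma}
\begin{proof}
The case $D=0$ is trivial. Otherwise Lemma \ref{lem:str} lets us choose $\F_t$-measurable words $u,h,h'$ as in 2) with
\[
\dist(z,V_G)\le c\|(O^G_h-O^G_{h'})A_uz\| .
\]
Suppose that the modes from time $t$ begin with $u$. Since $D'\le D$, the attack on $G$ during the following $D'$ steps is a vector $\bar d$ determined by $\F_t$ and $u$. One of $O^G_hA_uz$ and $O^G_{h'}A_uz$ is at least half their distance away from $\bar d$. Name the words so that it is the first. Let $E$ be the event that the modes from time $t$ begin with $uh$.
\end{proof}

A trajectory fitted to the data depends on later modes, so Lemma \ref{lem:one} does not apply to it directly. The next lemma covers all trajectories at once. Let $T=n^2+3n$.

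\begin{lemma}\label{lem:all}
Fix a sensor $s$, an attack on $K$ and a time $t$. There is an event $E_t\in\F_{t+T}$ with $\Pr(E_t|\F_t)\ge p^T$ on which the following holds. For every $b\ge0$ and every sequence $\xi$ with
\[
\|\xi_{j+1}-A_j\xi_j\|\le b,\qquad\|C^s_j\xi_j-d^s_j\|\le b
\]
for $t\le j<t+T$, we have $\dist(\xi_{t+T},V_s)\le cb$. If $s\notin K$, then also $\dist(\xi_{t+T},U_s)\le cb$.
\end{lemma}
\begin{proof}
There is a word $u$ of length $n^2$ with $A_u\ker O^s_u\subseteq U_s$. To find it, start from the empty word. While the inclusion fails, Lemma \ref{lem:str} gives $n$ further letters that lower the dimension of the kernel. Once the inclusion holds, it holds for every extension. Consequently there is a matrix $F$ with $\im(A_u-FO^s_u)\subseteq U_s$.

Put $t'=t+n^2$ and $z=Fd^s_{t:t'-1}$, which is $\F_{t'}$-measurable. Let $E_t$ be the intersection of $\{\sigma_{t:t'-1}=u\}$ with the event of Lemma \ref{lem:one} for $z$ at time $t'$. On $E_t$, both $\|O^s_u\xi_t-d^s_{t:t'-1}\|$ and $\|\xi_{t'}-A_u\xi_t\|$ are at most $cb$. Hence
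\[
\dist(\xi_{t'}-z,U_s)\le cb .
\]
States in $U_s$ produce no output, so $\|C^s_j\Phi(j,t')z-d^s_j\|\le cb$ for $t'\le j<t+T$. Lemma \ref{lem:one} gives $\dist(z,V_s)\le cb$, and so $\dist(\xi_{t'},V_s)\le cb$. If $s\notin K$, then $z=0$ and $\dist(\xi_{t'},U_s)\le cb$. Invariance carries both bounds to time $t+T$.
\end{proof}

We will use L\'evy's conditional Borel--Cantelli lemma \cite[Thm.~12.15]{williams} in the following form. Let $E_t\in\F_{t+j}$ for a fixed $j$. Almost surely, if $\sum_t\Pr(E_t|\F_t)=\infty$, then infinitely many $E_t$ occur. This follows from the usual form by splitting $t$ into residue classes modulo $j$.

\section{Exact Conditions for Deterministic Identification}\label{sec:id}
In this section $w_k=v_k=0$. The attack on sensor $s$ is \emph{exposed at time $k$} if no $z$ satisfies $d^s_j=C^s_j\Phi(j,0)z$ for all $j\le k$. Equivalently, no initial state explains $y^s_{0:k}$, which is unambiguous identifiability at time $k$ in the sense of \cite{ws}. The attack is \emph{persistent} if $d^s_k\ne0$ infinitely often.

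\begin{theorem}\label{th:id}
The following are equivalent.
\begin{enumerate}
\item Every attack on $s$ has probability zero of being persistent and never exposed.
\item $A_uV_s\subseteq U_s$ for some word $u$.
\end{enumerate}
In that case there is $\theta<1$ such that, for every attack and every $t$, the probability that at some time $k\ge t$ the attack is unexposed and $d^s_k\ne0$ is at most $c\theta^t$.

For $D\ge2n$, the conditions fail exactly when there are a complex $\lambda\ne0$ and a complex $z\notin U_s$ with
\begin{equation}\label{eq:pbh}
(A(i)-\lambda I)z\in U_s,\quad C^s(i)z=C^s(1)z\quad\forall i,
\end{equation}
where $U_s$ is complexified.
\end{theorem}
\begin{proof}
Assume 2). Suppose that an event of Lemma \ref{lem:all} occurs and is followed by the word $u$. Taking $b=0$, we see that every trajectory explaining the attack lies in $U_s$ from then on. Any later nonzero $d^s_k$ is therefore exposed at once. There are $\lfloor t/(T+|u|)\rfloor$ disjoint trials before time $t$, each with conditional success probability at least $p^{T+|u|}$. This gives the bound, and hence 1).

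Suppose that 2) fails, and fix a basis of $V_s$. For every mode sequence, the set of basis vectors $z$ with $\Phi(k,0)z\notin U_s$ is nonempty and decreases with $k$. So for some $z$ this relation holds for all $k$ with positive probability. The sequence $d^s_k=C^s_k\Phi(k,0)z$ is an attack, and it is never exposed. Whenever $\Phi(k,0)z\notin U_s$, one of its next $n$ values is nonzero with conditional probability at least $p^n$. By L\'evy's lemma it is persistent with positive probability.

For $D\ge2n$, all the $A(i)$ induce the same map on $V_s/U_s$, and 2) says that this map is nilpotent. Its eigenvectors satisfy \eqref{eq:pbh}. Conversely, \eqref{eq:pbh} gives $C^s_k\Phi(k,0)z=\lambda^kC^s(1)z$. So $z$ lies in the complexification of $V_s$ and represents an eigenvector.
\end{proof}

Thus the modes may share eigenvalues. For $D\ge2n$, identification fails only if all of them share a nonzero eigenvalue, its eigenvector modulo $U_s$, and the output of that eigenvector.

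\section{Exact Conditions for False Data Detection}\label{sec:res}
Consider an observer $\hat x_{k+1}=A_k\hat x_k+L_k(y_k-C_k\hat x_k)$ whose gains $L_k$ are uniformly bounded functions of $\sigma_{0:k}$. An attack changes its error by $\Delta e_k$ and its residue by $\Delta z_k$, where $\Delta e_0=0$ and
\[
\Delta z_k=d_k-C_k\Delta e_k,\quad\Delta e_{k+1}=A_k\Delta e_k+L_k\Delta z_k .
\]
The observer is \emph{stable} if the products of the matrices $A_k-L_kC_k$ decay exponentially, uniformly in the starting time and the modes. Let $\hat\rho=\lim_k\max_{|u|=k}\|A_u|V_S\|^{1/k}$ be the joint spectral radius on $V_S$.

\begin{theorem}\label{th:res}
If $\hat\rho<1$, then every attack on $S$ satisfies
\begin{equation}\label{eq:gain}
\limsup_{k\to\infty}\|\Delta e_k\|\le c\limsup_{k\to\infty}\|\Delta z_k\|\quad\text{a.s.}
\end{equation}
If $\hat\rho\ge1$ and the observer is stable, then some attack keeps $\Delta z_k$ bounded and makes $\Delta e_k$ almost surely unbounded.
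\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:one} with $z=\Delta e_t$. The vector $C_j\Phi(j,t)\Delta e_t-d_j$ is a linear function of $\Delta z_{t:j}$ with bounded coefficients. So on the event of that lemma,
\[
\dist(\Delta e_t,V_S)\le c\max_{t\le j<t+3n}\|\Delta z_j\| .
\]
Intersect this event with $\{\dist(\Delta e_t,V_S)>R\}\in\F_t$ and apply L\'evy's lemma for every rational $R$. We obtain \eqref{eq:gain} with $\dist(\Delta e_k,V_S)$ on the left. The orthogonal projection of $\Delta e_k$ onto $V_S$ follows the dynamics $A_k|V_S$, with an input of norm at most $c(\dist(\Delta e_k,V_S)+\|\Delta z_k\|)$. If $\hat\rho<1$, these dynamics are uniformly exponentially stable, and \eqref{eq:gain} follows.

Now let $\hat\rho\ge1$. The adversary draws $\delta_k$ independently and uniformly from the unit ball of $V_S$ and sets
\[
\xi_0=0,\quad\xi_{k+1}=A_k\xi_k+\delta_k,\quad d_k=C_k\xi_k .
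\]
By the definition of $V_S$ and linearity, this is an attack. The difference $\xi_k-\Delta e_k$ follows the dynamics $A_k-L_kC_k$ with input $\delta_k$. It is therefore bounded, and so is $\Delta z_k$.

Suppose that $\|\xi_k\|\le R$ for all $k$, all modes and all inputs in the ball. Then $\|A_u|V_S\|\le R$ for all $u$. The inputs $\delta_j=\Phi(j+1,0)z/R$, for unit $z\in V_S$, then give $\|\Phi(k,0)z\|\le R^2/k$. This contradicts $\hat\rho\ge1$. So for each $R$ there is $j$ with $\Pr(\|\xi_j\|>R)>0$. The inputs are symmetric, and hence $\|\xi_{t+j}\|>R$ has at least half this probability given the modes and inputs before $t$. By L\'evy's lemma, $\xi_k$ is almost surely unbounded.
\end{proof}

\begin{remark}
Under the recommendations of \cite{ws} and $D\ge1$ we have $V_S=\{0\}$, by \eqref{eq:sep1} and observability. The Kalman covariance is then bounded \cite{ws}, so the Kalman predictor at the start of each period is an observer with bounded gains. Its residue $\Delta z_k$ is bounded by a constant times the normalized residue biases of that period. Thus \eqref{eq:gain} turns the implication of \cite[Thm.~15]{ws} into a linear bound.
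\end{remark}

\section{Robust Estimation}\label{sec:est}
Let $a=\max(1,\max_i\|A(i)\|)$. A family of matrices $B(i)$ is \emph{stable} if $\E\log\|B(\sigma_{k-1})\cdots B(\sigma_0)\|<0$ for some $k$, with $\log0=-\infty$. This means that its top Lyapunov exponent is negative. For a variable $Y\ge0$ with finitely many values, $(\E Y^r)^{1/r}$ decreases to $\exp\E\log Y$ as $r\downarrow0$. By submultiplicativity, stability is therefore equivalent to exponential decay of the $r$th moment of the product for all small $r>0$.

An invariant subspace, or a quotient of two, is stable if the induced family is. Sums and invariant subspaces of stable subspaces are stable, so there is a largest stable subspace $X_-$. Moreover, if $W_0$ and $W/W_0$ are stable, then so is $W$. Indeed, the off-diagonal block of a product of $k$ block triangular matrices is a sum of $k$ terms. Each is bounded by $a$ times the norms of two independent diagonal products of total length $k-1$.

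\begin{definition}
The \emph{weight} of a state $z$ and the \emph{security index} of the design are
\begin{align*}
\wt(z)&=|\{s:z\notin U_s\}|+|\{s:z\notin V_s\}|,\\
\kappa&=\min_{z\notin X_-}\wt(z),
\end{align*}
with $\kappa=\infty$ if $X_-=\R^n$.
\end{definition}

Fix $0\le q\le m$. We say that an expectation is \emph{uniformly bounded} if it is bounded over all times and all attacks on at most $q$ sensors.

\begin{theorem}\label{th:main}
The following are equivalent.
\begin{enumerate}
\item $2q<\kappa$.
\item For some estimator and some $r>0$, $\E\|e_k\|^r$ is uniformly bounded.
\item For some estimator, $\E\log(1+\|e_k\|)$ is uniformly bounded.
\end{enumerate}
\end{theorem}

If all modes coincide, then $V_s=\R^n$, and 1) is detectability after the loss of any $2q$ sensors, as in \cite{nm}. At the other extreme an attacked sensor costs no more than a missing one.

\begin{corollary}\label{cor:q}
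Let $D\ge1$. Suppose that \eqref{eq:sep1} holds, or that $C(i)=g_iC$ for scalars $g_i$ that are not all equal. Then the conditions of Theorem \ref{th:main} hold if and only if $U_G$ is stable for every $G$ with $|G|=m-q$.
\end{corollary}
\begin{proof}
For $z\in V_s$, the vector $C^s(i)z$ does not depend on $i$, so in either case it is zero. Since $V_s$ is invariant, $V_s=U_s$. Hence $\wt(z)\le2q$ if and only if $z$ lies in one of the spaces $U_G$.
\end{proof}

Clearly 2) implies 3) in Theorem \ref{th:main}. The next two subsections prove the other implications.

\subsection{Construction of the estimator}
Fix $0<\gamma<1$ and put $\beta=\gamma^{-1/2}$. For $G\subseteq S$, minimize
\begin{align*}
\gamma^k\|\chi_0\|^2&+\sum_{j<k}\gamma^{k-j}\|\chi_{j+1}-A_j\chi_j\|^2\\
&+\sum_{j\le k}\gamma^{k-j}\|y^G_j-C^G_j\chi_j\|^2
\end{align*}
over $\chi_{0:k}$. Let $\hat x^G_k$ be the last state of the minimizer, and let the \emph{misfit} $\rho^G_k$ be the square root of the minimum. This is a fading memory Kalman filter \cite{ss}, and both quantities can be computed recursively. Define
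\[
\Theta_k^2=\gamma^k\|x_0\|^2+\max_i\|M(i)\|^2\sum_{j\le k}\gamma^{k-j}\|\eta_j\|^2 .
\]
The variable $\Theta_k\ge0$ depends only on $\omega$, and each of its moments is bounded in $k$. If $G$ is unattacked, then the true trajectory shows that $\rho^G_k\le\Theta_k$. For any $G$, the difference $\xi=\chi-x$ between the minimizer and the true trajectory satisfies
\begin{equation}\label{eq:fit}
\begin{gathered}
\|\xi_0\|\le b_0,\qquad\|\xi_{j+1}-A_j\xi_j\|\le b_j\quad(j<k),\\
\|C^G_j\xi_j-d^G_j\|\le b_j\quad(j\le k),
\end{gathered}
\end{equation}
where $b_j=\beta^{k-j}(\rho^G_k+\Theta_k)$.

Call a family of random variables \emph{tame} if some moment of positive order of their norms is uniformly bounded. Finite sums and products of tame families are tame, by the Cauchy--Schwarz inequality. The next lemma says that even an attacked sensor is accurate modulo $V_s$, unless its own misfit is large.

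\begin{lemma}\label{lem:loc}
For each sensor $s$ there is a tame $\Lambda_k$ with
\[
\dist(\hat x^s_k-x_k,V_s)\le\Lambda_k(\rho^s_k+\Theta_k).
\]
If $s$ is unattacked, the same holds with $U_s$ in place of $V_s$.
\end{lemma}
\begin{proof}
Let $i_*$ be the least $i$ with $0\le i<\lfloor k/T\rfloor$ for which the event $E_{k-(i+1)T}$ of Lemma \ref{lem:all} occurs. Put $i_*=\lfloor k/T\rfloor$ if there is none. Conditioning in chronological order gives $\Pr(i_*\ge i)\le(1-p^T)^i$.

Let $b=\beta^{(i_*+1)T}(\rho^s_k+\Theta_k)$. If one of the events occurs, then \eqref{eq:fit} and Lemma \ref{lem:all} give $\dist(\xi_{k-i_*T},V_s)\le cb$. Otherwise $\|\xi_0\|\le b$. In both cases at most $(i_*+1)T$ steps remain, and in each of them $\dist(\xi_{j+1},V_s)\le a\dist(\xi_j,V_s)+b$. So we may take $\Lambda_k=c^{\,i_*+1}$, which is tame by the geometric tail of $i_*$. The argument for $U_s$ is the same.
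\end{proof}

We fuse the $m$ local estimates as follows. For $\chi\in\R^n$ and $|H|=m-q$, let $\Psi_k(\chi,H)$ be the largest of the numbers
\begin{align*}
&\rho^s_k+\dist(\hat x^s_k-\chi,U_s),&&s\in H,\\
&\dist(\hat x^s_k-\chi,V_s)/(1+\rho^s_k),&&s\in S.
\end{align*}
The second line keeps the evidence of the sensors outside the trusted set $H$. Choose $(\tilde x_k,\tilde H)$ measurably so that $\Psi_k$ is within $1$ of its infimum. With $\Pi$ the orthogonal projection onto $X_-$, set
\begin{equation}\label{eq:est}
\hat x_k=(I-\Pi)\tilde x_k+\Pi A_{k-1}\hat x_{k-1},
\end{equation}
where the last term is omitted at $k=0$.

\begin{proof}[Theorem \ref{th:main}, 1) implies 2)]
Let $H$ consist of $m-q$ unattacked sensors. By Lemma \ref{lem:loc}, $\psi=1+\Psi_k(x_k,H)$ is tame. Both $\Psi_k(x_k,H)$ and $\Psi_k(\tilde x_k,\tilde H)$ are at most $\psi$. In particular $\rho^s_k\le\psi$ on $H\cup\tilde H$. The triangle inequality gives
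\begin{align*}
\dist(\tilde x_k-x_k,U_s)&\le2\psi,&&s\in H\cap\tilde H,\\
\dist(\tilde x_k-x_k,V_s)&\le2\psi(1+\psi),&&s\in H\cup\tilde H.
\end{align*}
Every vector of $U_{H\cap\tilde H}\cap V_{H\cup\tilde H}$ has weight at most
\[
2m-|H\cap\tilde H|-|H\cup\tilde H|=2q<\kappa ,
\]
so it lies in $X_-$. There are finitely many pairs $(H,\tilde H)$. Hence $(I-\Pi)e_k=(I-\Pi)(\tilde x_k-x_k)$ has norm at most $c\psi(1+\psi)$ and is tame.

By \eqref{eq:est} and invariance, $\Pi e_k=\sum_{j\le k}\Phi(k,j)f_j$, where $f_0=-\Pi x_0$ and
\[
f_j=\Pi A_{j-1}(I-\Pi)e_{j-1}-\Pi w_{j-1}.
\]
The $f_j$ are tame and lie in $X_-$. For small $r\le1$,
\[
\E\|\Pi e_k\|^r\le\sum_{j\le k}\big(\E\|\Phi(k,j)|X_-\|^{2r}\,\E\|f_j\|^{2r}\big)^{1/2},
\]
which is bounded by a convergent geometric series.
\end{proof}

\subsection{Limits on every estimator}
We use Le Cam's two point method \cite{tsybakov}, conditionally on the modes.

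\begin{lemma}\label{lem:two}
There is $\epsilon_0>0$ with the following property. Let $|K|,|K'|\le q$, fix $k$, and let $\Omega$ be a set of values of $\sigma_{0:k}$. Suppose that to each word in $\Omega$ corresponds a sequence $\xi_{0:k}$ such that
\begin{enumerate}
\item $\|\xi_0\|^2+\sum_{j<k}\|\xi_{j+1}-A_j\xi_j\|^2\le\epsilon_0^2$;
\item $C^s_j\xi_j=0$ for $s\notin K\cup K'$ and $j\le k$;
\item for $s$ in exactly one of $K,K'$ and $j\le k$, $C^s_j\xi_j$ agrees on $\Omega$ with a function $o^s_j$ of $\sigma_{0:j-D}$.
\end{enumerate}
Then for every estimator and every nondecreasing $\phi\ge0$, some attack on $K$ or on $K'$ gives
\[
\E\phi(\|e_k\|)\ge\tfrac14\E[\mathbf 1_\Omega\,\phi(\|\xi_k\|/2)].
\]
\end{lemma}
\begin{proof}
The first attack adds $o^s_j$ on $K\setminus K'$. The second adds $-o^s_j$ on $K'\setminus K$. Both add independent $\mathcal N(0,\tau^2I)$ noise on $K\cap K'$.

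Condition on a word in $\Omega$. Let $Y$ be the Gaussian vector formed by $(x_0,w_{0:k},v_{0:k})$ and the added noise. Let $\Delta$ be the shift that adds $\xi_0$ to $x_0$, adds $\xi_{j+1}-A_j\xi_j$ to $w_j$ for $j<k$, and adds $-C^s_j\xi_j$ to the added noise. The second attack at $Y+\Delta$ gives the same outputs as the first at $Y$, while the states at time $k$ differ by $\xi_k$.

The covariance of $(x_0,w_{0:k},v_{0:k})$ is at least $\lambda I$, where $\lambda>0$ depends on neither $k$ nor the word. Take $\epsilon_0^2=\lambda/2$. Since $\Omega$ is finite, for large $\tau$ the shift has Mahalanobis norm at most $1$ for every word. By Pinsker's inequality, the laws of $Y$ and $Y+\Delta$ are within $1/2$ in total variation.

If the first error at $Y$ is less than $\|\xi_k\|/2$, then the second error at $Y+\Delta$ exceeds $\|\xi_k\|/2$. So the conditional probabilities of $\|e_k\|\ge\|\xi_k\|/2$ under the two attacks sum to at least $1/2$. Multiply by $\phi(\|\xi_k\|/2)$ and average over the words.
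\end{proof}

\begin{proof}[Theorem \ref{th:main}, 3) implies 1)]
Suppose that $z_*\notin X_-$ and $\wt(z_*)\le2q$. Let $G=\{s:z_*\in V_s\}$, $Z=\{s:z_*\in U_s\}$ and $J=S\setminus G$. Then $2|J|+|G\setminus Z|\le2q$. Splitting $G\setminus Z$ in two gives sets $K,K'$ of size at most $q$ with $K\cap K'=J$ and $K\cup K'=S\setminus Z$.

The invariant space $W=U_Z\cap V_G$ contains $U_G$ and $z_*$, so it is not stable. If $U_G$ is not stable, put $(W_1,W_0)=(U_G,\{0\})$. Otherwise put $(W_1,W_0)=(W,U_G)$. In both cases $W_1/W_0$ is not stable. Represent it on $X=W_1\cap W_0^\perp$ by matrices $B(i)$, and write $B_j=B(\sigma_{j-1})\cdots B(\sigma_0)$. Then $\E\log\|B_j\|\ge0$ for every $j$.

For $z$ in a fixed orthonormal basis of $X$ and scalars $g_j$, let
\[
\xi_0=g_0z,\qquad\xi_{j+1}=A_j\xi_j+(g_{j+1}-g_j)B_{j+1}z .
\]
By induction, $\xi_j-g_j\Phi(j,0)z\in W_0$. Therefore
\[
\|\xi_k\|\ge|g_k|\,\|B_kz\|,\qquad C^G_j\xi_j=g_jC^G_j\Phi(j,0)z .
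\]
We apply Lemma \ref{lem:two} with $\Omega$ the set of all words and $\phi(x)=\log(1+x)$. Its condition 2) holds since $z\in U_Z$. In the first case $C^G_j\xi_j=0$, so condition 3) holds as well. In the second case $z\in V_G$, so condition 3) holds whenever $g_j$ is a function of $\sigma_{0:j-D}$.

If $\E\phi(\|B_k\|)$ is unbounded, take $g_j=\epsilon_0$. Since $\phi(\|B_k\|)\le\sum_z\phi(\|B_kz\|)$, the lower bound of the lemma is unbounded for some $z$.

Otherwise $\E\big|\log\|B_k\|\big|$ is bounded, because $\E\log\|B_k\|\ge0$. Choose $R$ with $\Pr(R^{-1}\le\|B_j\|\le R)\ge7/8$ for all $j$. For $k>D'$, put $\epsilon=\epsilon_0/(a^{D'+1}R)$ and
\[
g_j=\frac{\epsilon}{\sqrt k}\,\big|\{i:0\le i<j-D',\ \|B_i\|\le R\}\big| .
\]
If $D\le2n$, this is a function of $\sigma_{0:j-D}$. If $D>2n$, then in the second case the $B(i)$ coincide by Lemma \ref{lem:str}, and $g_j$ is deterministic. Next, $g_0=0$, and $g_{j+1}\ne g_j$ implies $\|B_{j+1}\|\le a^{D'+1}R$. This gives condition 1).

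By Markov's inequality, $g_k\ge\epsilon(k-D')/(2\sqrt k)$ with probability at least $3/4$. With probability at least $5/8$ we also have $\|B_k\|\ge1/R$. Hence, for some basis vector $z$,
\[
\Pr\Big(\|\xi_k\|\ge\frac{\epsilon(k-D')}{2nR\sqrt k}\Big)\ge\frac1{2n}.
\]
The lower bound of Lemma \ref{lem:two} again tends to infinity, so statement 3) of the theorem fails.
\end{proof}

\subsection{The critical moment}
The order $r$ in Theorem \ref{th:main} may be small. An adversary can guess a long run of modes with exponentially small probability, and the error can grow exponentially during that run. To compare these rates, define
\begin{align*}
\mu_r&=\max_{|G|=m-q}\ \lim_{k\to\infty}\Big(\sum_{|u|=k}p_u\|A_u|U_G\|^r\Big)^{1/k},\\
\nu_r&=\max_{|Z|=(m-2q)^+}\ \lim_{k\to\infty}\Big(\max_{|u|=k}p_u\|A_u|U_Z\|^r\Big)^{1/k},
\end{align*}
and $\varrho_r=\max(\mu_r,\nu_r)$. The limits exist by submultiplicativity. The loss of $q$ sensors is charged over all words, and the loss of $2q$ sensors only over the best single guess.

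\begin{theorem}\label{th:mom}
Let $r>0$.
\begin{enumerate}
\item For any design and delay, if $\varrho_r>1$, then no estimator has $\E\|e_k\|^r$ uniformly bounded.
\item Suppose that the design is separated, $D\ge1$ and $\varrho_r<1$. Take $\varrho_r^{2/r}<\gamma<1$. Let $\hat x_k=\hat x^G_k$, where $G$ has the least misfit $\rho^G_k$ among the sets of $m-q$ sensors. Then $\E\|e_k\|^r$ is uniformly bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

\begin{remark}
For a separated design and $D\ge1$, this leaves at most one order undecided. If $2q\ge\kappa$, no moment can be bounded. If $2q<\kappa$, each $U_G$ above is stable and $\nu_r\le a^r\max_ip_i$, so $\varrho_r<1$ for small $r$. Since $\varrho_r$ is log-convex in $r$, it equals $1$ at most once. The threshold is the same for an adversary who learns each mode after one period as for one who never learns it.
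\end{remark}

\section{Examples}\label{sec:ex}
Consider first $x_{k+1}=\alpha x_k+w_k$ with $|\alpha|\ge1$ and $D\ge1$. Suppose that $m_1$ sensors measure $x_k$ with a common random sign and $m_2$ sensors measure it with a fixed gain. The spectrum never moves, so the recommendations of \cite{ws} fail. Here $\kappa=2m_1+m_2$. With $m_1=3$ and $m_2=1$, Theorem \ref{th:main} tolerates attacks on three of the four sensors. Without switching it tolerates one.

Next, take a scalar plant with $\bar A(1)=1.1$, $\bar A(2)=1.2$ and $N=2$, two sensors of unit gain, $q=1$ and $D\ge1$. All the recommendations of \cite{ws} hold, and the design is separated. We have $\mu_2=0$ and $\nu_2=\max(1.1^4p_1,\,1.2^4p_2)$. Uniform switching gives $\nu_2=1.0368$, so every estimator has unbounded worst case mean squared error. The choice $(p_1,p_2)=(0.6,0.4)$ gives $\nu_2<0.88$, and the estimator of Theorem \ref{th:mom} keeps that error bounded.

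Finally, the numerical example of \cite{ws} has seven equally likely modes and $N=30$. Its first block of states is invariant and is seen by only two sensors. For $q=1$, this gives $\nu_2\ge\alpha^{60}/7$, where $\alpha$ is the largest spectral radius of that block over the modes. If $\alpha>1.033$ and the covariances are positive definite, one attacked sensor makes the worst case mean squared error of every estimator unbounded.

\section{Conclusion}\label{sec:con}
For IID switching and additive sensor attacks, two subspaces per sensor determine when a moving target identifies attacks, detects them, and allows estimation in spite of them. For separated designs we also found the critical moment of the error. We have not determined that moment for general designs, where Theorem \ref{th:mom} only bounds it from above, and we have not treated the case $\varrho_r=1$. Our estimators search over subsets of sensors, and the index involves Lyapunov exponents, so we make no claim of computational efficiency. Markov switching and actuator attacks are natural next cases.

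\begin{thebibliography}{99}
\bibitem{pdb} F. Pasqualetti, F. D\"orfler, and F. Bullo, ``Attack detection and identification in cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{ftd} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{st} Y. Shoukry and P. Tabuada, ``Event-triggered state observers for sparse sensor noise/attacks,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{lse} C. Lee, H. Shim, and Y. Eun, ``On redundant observability: From security index to attack detection and resilient state estimation,'' arXiv:1805.02640.
\bibitem{mishra} S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, ``Secure state estimation against sensor attacks in the presence of noise,'' arXiv:1510.02462.
\bibitem{nm} Y. Nakahira and Y. Mo, ``Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator,'' arXiv:1803.07053.
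\bibitem{ws} S. Weerakkody and B. Sinopoli, ``A moving target approach for identifying malicious sensors in control systems,'' arXiv:1609.09043.
\bibitem{gws} P. Griffioen, S. Weerakkody, and B. Sinopoli, ``A moving target defense for securing cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021, arXiv:1902.01423.
\bibitem{gcs} J. Giraldo, A. C\'ardenas, and R. G. Sanfelice, ``A moving target defense to detect stealthy attacks in cyber-physical systems,'' in \emph{Proc. American Control Conf.}, 2019.
\bibitem{kv} A. Kanellopoulos and K. G. Vamvoudakis, ``A moving target defense control framework for cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{tian} J. Tian, R. Tan, X. Guan, Z. Xu, and T. Liu, ``Moving target defense approach to detecting Stuxnet-like attacks,'' \emph{IEEE Trans. Smart Grid}, vol. 11, 2020.
\bibitem{miao} F. Miao, Q. Zhu, M. Pajic, and G. J. Pappas, ``Coding schemes for securing cyber-physical systems against stealthy data injection attacks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 4, 2017.
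\bibitem{djl} B. K. Dey, S. Jaggi, and M. Langberg, ``Codes against online adversaries,'' arXiv:0811.2850.
\bibitem{kesten} H. Kesten, ``Random difference equations and renewal theory for products of random matrices,'' \emph{Acta Math.}, vol. 131, 1973.
\bibitem{sinopoli} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{fiore} G. Fiore, E. De Santis, and M. D. Di Benedetto, ``Secure mode distinguishability for switching systems subject to sparse attacks,'' arXiv:1704.02737.
\bibitem{williams} D. Williams, \emph{Probability with Martingales}. Cambridge Univ. Press, 1991.
\bibitem{ss} H. W. Sorenson and J. E. Sacks, ``Recursive fading memory filtering,'' \emph{Information Sciences}, vol. 3, 1971.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
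\end{thebibliography}

\section{Appendix: Proof of Theorem \ref{th:mom}}
We begin with 1), using Lemma \ref{lem:two} with $\phi(x)=x^r$ and $\xi_j=\epsilon_0\Phi(j,0)z$ for a unit vector $z$.

Suppose that $\mu_r>1$, with the maximum attained at $G$. Take $K=K'=S\setminus G$, and let $\Omega$ contain all words. The conditions of the lemma hold for every unit $z\in U_G$. For some $z$ in an orthonormal basis of $U_G$, the moment $\E\|\Phi(k,0)z\|^r$ is unbounded, and the claim follows.

Suppose that $\nu_r>1$, with the maximum attained at $Z$. Partition $S\setminus Z$ into sets $K,K'$ of size at most $q$. Given a word $u$ of length $k$, choose a unit $z\in U_Z$ with $\|A_uz\|=\|A_u|U_Z\|$. Let $\Omega$ consist of the single word formed by $u$ followed by the mode $1$. Condition 3) then holds with constant functions $o^s_j$. Some attack therefore gives
\[
\E\|e_k\|^r\ge\tfrac14p_1(\epsilon_0/2)^r\,p_u\|A_u|U_Z\|^r ,
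\]
which is unbounded over $u$.

We now prove 2). Fix the attack and $k$, and condition on $\omega$ throughout. Some set of $m-q$ sensors is unattacked, so the selected set has misfit at most $\Theta_k$. It thus suffices to prove, for each fixed $G$ of size $m-q$, that
\begin{equation}\label{eq:goal}
\E\big[\mathbf 1\{\rho^G_k\le\Theta_k\}\,\|\hat x^G_k-x_k\|^r\,\big|\,\omega\big]\le c\,\Theta_k^r .
\end{equation}
On the indicated event, \eqref{eq:fit} holds with $b_j=2\Theta_k\beta^{k-j}$.

\emph{Unattacked sensors.} Choose $Z\subseteq G$ consisting of $(m-2q)^+$ unattacked sensors. By \eqref{eq:sep2}, $\ker C^Z(i)=U_Z$ and $\ker C^G(i)=U_G$ for every $i$. Let $\zeta_j$ be the orthogonal projection of $\xi_j$ onto $U_Z$. Since $\|C^Z_j\xi_j\|\le b_j$, we have
\begin{equation}\label{eq:zeta}
\|\xi_j-\zeta_j\|\le cb_j,\qquad\|\zeta_j-A_{j-1}\zeta_{j-1}\|\le cb_j ,
\end{equation}
and the second difference lies in $U_Z$.

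\emph{Wrong guesses.} Let $\hat\sigma_j$ be the least $i$ that minimizes $\dist(d^G_j,\im C^G(i))$. We regard it as the adversary's guess of the mode. It is $\F_j$-measurable because $D\ge1$.

Suppose that $\sigma_j\ne\hat\sigma_j$ with $j<k$. By \eqref{eq:fit}, $d^G_j$ is within $b_j$ of $\im C^G(\sigma_j)$, and hence also of $\im C^G(\hat\sigma_j)$. These spaces meet only at zero by \eqref{eq:sep1}, so $\|d^G_j\|\le cb_j$. Then $\|C^G_j\xi_j\|\le cb_j$, which gives $\dist(\xi_j,U_G)\le cb_j$. By \eqref{eq:zeta} and invariance,
\begin{equation}\label{eq:reset}
\dist(\zeta_{j+1},U_G)\le cb_{j+1}.
\end{equation}

\emph{Runs of correct guesses.} Let $I_{j,t}$ be the indicator that $\sigma_i=\hat\sigma_i$ for all $j\le i<t$. Put $N^Z_{j,t}=\|\Phi(t,j)|U_Z\|$ for $j<t$ and $N^Z_{j,t}=1$ for $j\ge t$. Define $N^G_{j,t}$ in the same way.

Given $t\le k$, let $t_0\le t$ be the least index with $I_{t_0,t}=1$. By \eqref{eq:reset}, or by $\|\zeta_0\|\le b_0$ if $t_0=0$, the vector $\zeta_{t_0}$ is the sum of an element of $U_G$ and an element of $U_Z$ of norm at most $cb_{t_0}$. Propagating from $t_0$ with \eqref{eq:zeta} gives
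\[
\dist(\zeta_t,U_G)\le cY_t,\qquad Y_t=\sum_{j=0}^tb_jI_{j,t}N^Z_{j,t}.
\]
Note that $Y_t\ge b_t$. The orthogonal projection of $\zeta_t$ onto $U_G$ starts with norm at most $Y_0$. It follows the dynamics $A_t|U_G$ with an input of norm at most $cY_t$. Therefore
\begin{equation}\label{eq:sum}
\|\xi_k\|\le c\sum_{0\le j\le t\le k}b_j\,I_{j,t}N^Z_{j,t}\,N^G_{t+1,k}.
\end{equation}

\emph{Moments.} Choose $\theta$ with $\varrho_r<\theta<\gamma^{r/2}$. Given $\F_j$, each guess is determined by the modes before it. So exactly one value of $\sigma_{j:t-1}$ has $I_{j,t}=1$, and the definition of $\nu_r$ gives
\[
\E\big[I_{j,t}(N^Z_{j,t})^r\,\big|\,\F_j\big]\le c\theta^{t-j}.
\]
The factor $N^G_{t+1,k}$ is independent of $\F_t$. By the definition of $\mu_r$, its $r$th moment is at most $c\theta^{k-t}$. The $(j,t)$ term of \eqref{eq:sum} thus has conditional $r$th moment at most $c\Theta_k^r(\beta^r\theta)^{k-j}$.

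There are $k-j+1$ terms for each $j$, and $\beta^r\theta<1$. Minkowski's inequality for $r\ge1$, or subadditivity of $x\mapsto x^r$ for $r<1$, now gives \eqref{eq:goal}. Since $\E\Theta_k^r$ is bounded in $k$, the proof is complete.

\end{document}
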